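# Masked Autoencoders Provably Learn Depth from Flat Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked autoencoders (MAE) transfer well to geometric tasks, although they are pretrained only on flat images. Huang, Wen, Chi and Liang proved that a one-layer vision transformer trained by MAE learns local attention on images with a few fixed layouts. We study scenes in which objects are combined freely and occlude one another, and we prove that the same attention layer learns a **depth buffer**. Under a coverage condition on pairs of objects, at *every* approximate stationary point of the squared loss with small weight decay, the attention logit from a patch to an object is asymptotically proportional to that object's depth rank at the patch. Stochastic gradient descent therefore recovers full shapes and depth orders from polynomially many unlabeled images, and then renders exponentially many unseen scenes. The coverage condition cannot simply be dropped. Without it, learning an object of relative size $\sigma$ can take time $\Theta(1/\sigma)$ with two layers of objects, $e^{\Theta(1/\sigma)}$ with three, and forever with four. In contrast, the minimizers of the contrastive loss can be independent of the geometry.

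## 1 Introduction

Masked reconstruction [1] and contrastive learning (CL) produce different vision transformers (ViTs). Masked models keep diverse, local attention, while contrastive models attend globally [2, 3]. Masked models also appear to acquire geometry. They transfer well to depth estimation [3] and separate figure from ground [4, 5].

Huang, Wen, Chi and Liang [6] explained the difference in attention. They showed that MAE learns a *feature-position (FP) correlation*, which tells each masked position what feature to copy. Their images come from polylogarithmically many clusters, each with its own features and one fixed partition into areas. At a given position, a feature is then either always the right one to copy or never is.

Once objects overlap, this is no longer true. An object is the right answer at a patch in one image and the wrong answer in another, because something has been placed in front of it. The number of layouts also becomes exponential.

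> **Research questions.** What does masked pretraining learn about the world behind the images? Can gradient descent discover which object lies behind which, and does the contrastive objective require the same knowledge?

**Contributions.** We answer these questions for layered scenes built from $M$ objects.

1. We characterize all approximate stationary points of the regularized MAE loss under a pairwise coverage condition. At each of them, the FP correlations form a depth map of every object (Theorem 4.1). Most of the scene distribution may be arbitrary, and no condition on the imbalance of areas is needed.
2. We deduce polynomial time and sample bounds for stochastic gradient descent (SGD). The trained network renders unseen scenes, including what lies behind an erased object (Theorem 4.2 and Corollary 4.3).
3. We show that the robustness of MAE to small areas, found in [6], can break down under occlusion. On one family of distributions, the learning time is linear, exponential or infinite according to the number of layers (Theorem 4.4).

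Two short propositions adapt known arguments to complete the comparison. Cross-entropy needs no coverage condition, and the contrastive optimum ignores geometry.

**Notation.** We write $[M]=\{1,\dots,M\}$, $x^+=\max\{x,0\}$, and $a(A)=\sum_{i\in A}a_i$ for a vector $a$ and an index set $A$.

## 2 Problem Setup

### 2.1 Data distribution

**Definition 2.1 (Layered scenes).** There are $P$ patches and $M$ objects. Object $o$ has a feature $v_o\in\mathbb R^d$, a shape $\Omega_o\subseteq[P]$, and a depth $D_p(o)\in(0,1)$ at each $p\in\Omega_o$. Objects covering the same patch have different depths there. We put $D_p(o)=\infty$ for $p\notin\Omega_o$.

The empty canvas has index $0$, feature $v_0=0$ and depth $D_p(0)=1$. An *item* is an object or $0$. A *scene* is a set $S\subseteq[M]$, and its image is
$$X_p=v_y,\qquad y=\arg\min_{i\in S\cup\{0\}}D_p(i).$$
We call $y$ the *target* at $p$.

Shapes are arbitrary, and the depth order may change from patch to patch. As in [6], the features $v_1,\dots,v_M$ and the positional encodings $e_1,\dots,e_P$ together form an orthonormal family.

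**Definition 2.2 (Views).** A *view* consists of a scene and a set of masked patches, drawn from some joint distribution. The input $Z$ is $X$ with the masked patches set to zero. Item $i$ is *present* if $v_i$ occurs in $Z$. A patch is *scored* if it is masked and its target is present. We let $\alpha>0$ be such that, in every training view, each present item fills at least $\alpha P$ patches of $Z$.

One may always take $\alpha=1/P$. Suppose patches are masked independently at a constant rate and every object that appears has at least $k$ patches. Then all masked patches are scored, except with probability $\delta_0\le Me^{-\Omega(k)}$. In that case, $T$ steps of the algorithm below coincide with training on all masked patches, except with probability $T\delta_0$.

### 2.2 Masked reconstruction with transformers

**Definition 2.3 (Architecture).** For $Q\in\mathbb R^{d\times d}$ and a masked patch $p$, the output is
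$$F_p(Z;Q)=\sum_{q\in[P]}\operatorname{softmax}_q\!\big(e_p^\top Q(Z_q+\chi e_q)\big)\,Z_q,\qquad \chi\in\{0,1\}.$$

The choice $\chi=1$ gives the MAE network of [6]. The choice $\chi=0$, in which keys carry only content, gives the attention rule of their contrastive network.

**MAE objective.** We minimize
$$\mathcal L(Q)=\sum_p\mathcal L_p(Q)+\frac\lambda2\|Q\|_F^2,\qquad 
\mathcal L_p(Q)=\tfrac12\,\mathbb E\big[\mathbf 1\{p\text{ scored}\}\,\|F_p-X_p\|^2\big].$$

**Training algorithm.** SGD uses step size $\eta$ and one fresh view per step. Its output is an iterate drawn uniformly from $Q^{(0)},\dots,Q^{(T-1)}$.

### 2.3 Contrastive learning

An encoder $\Psi$ is any map from inputs to the unit sphere of a fixed Euclidean space. Let $Z,Z^0$ be independent maskings of one random scene, and let $Z^1,\dots,Z^N$ come from $N\ge1$ independent views. With $s_j=\langle\Psi(Z),\Psi(Z^j)\rangle/\tau$, the loss is
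$$\mathcal L_{\rm cl}(\Psi)=\mathbb E\Big[\log\sum_{j=0}^Ne^{s_j}-s_0\Big].$$

## 3 Warmup: Attention as a Depth Buffer

Following [6], define the FP and position-position correlations by
$$\Phi_{p\to i}=e_p^\top Qv_i,\qquad \Upsilon_{p\to q}=e_p^\top Qe_q.$$
In particular $\Phi_{p\to0}=0$. If $\Phi_{p\to i}$ decreases steeply with $D_p(i)$, attention copies the nearest present item. This is the soft depth buffer of differentiable rendering [7], where the geometry is an explicit input. Here the geometry has to emerge from training.

**Definition 3.1 (Occlusion order and height).** Write $y\to_p i$ if, with positive probability, $p$ is scored with target $y$ while $i\ne y$ is present. Write $y\succ_p i$ if a path of such arrows leads from $y$ to $i$ without passing through $0$ as an intermediate vertex. The *height* $h_p(o)$ of an object is:

- the largest number of steps in a chain $o\succ_p\dots\succ_p0$, if $o\succ_p0$;
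- $-1$, if $0\succ_p o$;
- $0$ otherwise.

Depth increases along every arrow, so there are no cycles. The height is the rank of $o$ at $p$, counted from the back, as far as the data reveal it.

**Assumption 3.2 (Pairwise coverage).** Whenever $y\succ_p i$, the following event has probability at least $\rho$: the patch $p$ is scored, its target is $y$, and the set of present items is $\{y,i,0\}$.

We call such a view *simple*. The assumption asks that a relation implied by the data also be shown directly from time to time. We call the distribution *complete* if $D_p(y)<D_p(i)$ always implies $y\succ_p i$. In that case, for $p\in\Omega_o$,
$$h_p(o)=\#\{o':D_p(o)\le D_p(o')<1\}.$$

Both examples below are complete. In both, each patch is first masked independently with probability $\gamma$.

- **Occasional sparse scenes.** Every scene with one or two objects has probability at least $\rho_0$ and shows at least two patches of each of its objects. The rest of the distribution is arbitrary. Then $\rho\ge\gamma(1-\gamma)^2\rho_0$.
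- **Crowded scenes.** Each object is included independently with probability $q$ and has two patches that no other object covers. At most $k$ objects cover any patch. Half of the time, the mask also erases all objects outside a uniformly random set of at most two. Then $\rho\ge\gamma(1-\gamma)^2q^2(1-q)^k/(2(M+1)^2)$.

## 4 Statements of Main Results

### 4.1 MAE learns a depth buffer

For suitable absolute constants $c,C>0$, we assume
$$0<\lambda\le e^{-2},\qquad \lambda\log(1/\lambda)\le c\,\rho^3\alpha^8/M^2,\tag{4.1}$$
and we set
$$\Lambda=\tfrac12\log\frac1\lambda,\qquad b=C\log\frac{2M\Lambda}{\rho\alpha}.$$

**Theorem 4.1 (Every stationary point is a depth buffer).** Suppose Assumption 3.2 and (4.1) hold. Let $Q$ satisfy $\|\nabla\mathcal L(Q)\|_F\le\lambda/\sqrt M$. If $\chi=1$, suppose also that all $|\Upsilon_{p\to q}|\le\frac12$. Then, for every patch $p$:

1. **Order.** If $y\succ_p i$, then $\Phi_{p\to y}-\Phi_{p\to i}\ge\max\{1,\Lambda-b\}$.
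2. **Depth.** For every object $o$,
$$\big|\Phi_{p\to o}-\Lambda\,h_p(o)\big|\le4b\max\{1,h_p(o)\}.$$

Since $b/\Lambda\to0$ as $\lambda\to0$, the sizes and frequencies of the objects affect only the error term. The leading term counts layers.

**Theorem 4.2 (Training convergence).** Suppose Assumption 3.2 and (4.1) hold. If $\chi=0$, let $Q^{(0)}$ be arbitrary. If $\chi=1$, let all $|\Upsilon^{(0)}_{p\to q}|\le\frac12$ and suppose $\alpha P\lambda\ge11$. For $\delta\in(0,1)$, put $B=P+\frac\lambda2\|Q^{(0)}\|_F^2$ and take
$$\eta=\frac{\delta\lambda^2}{40MP},\qquad T\ge\frac{160BM^2P}{\delta^2\lambda^4}.$$
With probability at least $1-\delta$, the output of SGD satisfies the hypotheses, and hence the conclusions, of Theorem 4.1.

The extra condition for $\chi=1$ is one of high resolution. For example, it is compatible with (4.1) when $M,1/\rho,1/\alpha\le P^{1/20}$, $\lambda=P^{-0.9}$ and $P$ is large.

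**Corollary 4.3 (Geometry without labels).** Let the distribution be complete and let $Q$ be as in Theorem 4.1.

1. Every shape is recovered exactly, as $\Omega_o=\{p:\Phi_{p\to o}>0\}$. Sorting the positive values $\Phi_{p\to o}$ gives the depth order at $p$.
2. Let $Z$ be *any* input with patches in $\{v_0,\dots,v_M\}$ and $Z_p=0$. Let $y$ be the present item nearest at $p$, and suppose it fills $\alpha'P$ patches. Then
$$\|F_p(Z;Q)-v_y\|\le4e^b\sqrt\lambda/\alpha'.$$

For $\chi=0$ and zero initialization, $\operatorname{poly}(M,P,1/\rho,1/\epsilon,1/\delta)$ images therefore give error $\epsilon$ on all $2^M$ scenes at once. If we mask every patch of an occluder, the network draws what is behind it.

### 4.2 Without coverage, four layers can defeat MAE

Fix a patch $p$ and disjoint blocks $B_1,\dots,B_m$ of $\beta P$ patches, none containing $p$. Object $j\in[m]$ covers everything except $B_j$, and larger indices lie in front. A small object $\star$ lies in front of them all. It covers $\sigma P$ patches outside the blocks, including $p$.

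The scene $\{m,\star\}$ has probability $w$. The scenes $\{1\},\{1,2\},\dots,\{m-1,m\}$ each have probability $(1-w)/m$. The mask hides a uniformly random three quarters of each object's area, and we assume that all these counts are integers. Thus only neighboring layers are seen together.

Take $\chi=0$ and run gradient flow on $\mathcal L$ from $Q=0$. Let $T_\star$ be the first time at which $p$ gives half of its attention to $\star$ in the scene $\{m,\star\}$.

**Theorem 4.4 (Linear, exponential, never).** For each $m$ there are constants $\beta,w,\lambda_0,\sigma_0>0$ such that the following holds for all $\sigma\le\sigma_0$. If $\lambda=0$, then
$$T_\star=\begin{cases}\Theta(1/\sigma),&m=1,\\ e^{\Theta(1/\sigma)},&m=2,\\ \infty,&m\ge3.\end{cases}$$
If $m\ge4$, then $T_\star=\infty$ for every $\lambda\in[0,\lambda_0]$.

The object $\star$ appears in a constant fraction of the images, and the unregularized loss has infimum zero. The failure comes from the squared loss, as the next result shows.

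**Proposition 4.5 (Cross-entropy needs no coverage).** Replace the squared error at a scored patch by $-\log a_y$, where $a_y$ is the total attention on keys with the target's content. Run SGD from zero with $\lambda=0$ and $\eta=T^{-1/2}$. For every distribution of views, either value of $\chi$, and every $p$, the output satisfies
$$\mathbb E\,\mathcal L_p(Q)\le M^{3/2}(2+\log P)^{1/2}\,T^{-1/4}.$$

### 4.3 The contrastive optimum ignores geometry

**Proposition 4.6.** Suppose at least two scenes have positive probability, and every object of the scene is present in every view. On the support of the data, the minimizers of $\mathcal L_{\rm cl}$ are exactly the encoders $\Psi(Z)=\bar\Psi(S)$, where $\bar\Psi$ minimizes the same loss with each input replaced by its scene. The set of such $\bar\Psi$ depends on the data only through the law of $S$.

**Significance of the results.** Give each object a private block, and let all objects cover the remaining $P'$ patches. Use the first example of Section 3, with masks conditioned to leave a patch of each block visible. There are $(M!)^{P'}$ choices of depth orders. They all have the same optimal contrastive encoders, while MAE identifies the true choice exactly.

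Proposition 4.6 concerns what the objective determines. A contrastive network can still pick up geometry through its architecture or its hidden layers.

## 5 Overview of the Proof Techniques

Fix a patch, and regard minus the gradient as a force on each logit. There are two obstacles. If the target's logit is far below a competitor's, the corrective force is exponentially small. Moreover, on a badly fitted view, the squared loss rewards spreading attention, so it can push wrong objects *up*.

We avoid following the trajectory. In every view the forces sum to zero, so the total force on a set of items is a flux across a cut. At a stationary point, this flux must balance the weight decay on the set.

**Isolation.** Call an item *clean* if its logit is well below those of all items that occlude it. By induction from front to back, we show that a clean item is never nearly tied with an item it occludes. A near tie would create more flux, through a simple view, than weight decay can absorb.

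**No misplaced items.** Each remaining item must then have a logit far above that of a clean occluder. The force pulling these items down is exponentially small. By transitivity, however, every force holding them up is smaller by a further large factor. Their total force is therefore negative, although their logits are positive. This contradicts stationarity.

**The lower bound.** In Theorem 4.4, each gap in the stack grows like $\frac12\log t$, so the top of the stack rises like $\frac m2\log t$ for $m\ge2$. The force on $\star$ is then of order $\sigma t^{-m/2}$. Its integral is logarithmic for $m=2$ and finite for $m\ge3$.

## 6 Related Work

**Theory of self-supervised learning.** The closest work is [6], from which we take the architecture and the FP correlations. It analyzes population gradient descent from zero, without occlusion. It allows random feature amplitudes and needs neither weight decay nor Assumption 3.2, so our theorem does not formally contain it. Other analyses of masking study feature learning in convolutional networks [8], connections to CL [9], and mask resampling [10]. We know of no earlier proof that masked pretraining learns depth. Proposition 4.6 applies the argument of Awasthi, Dikkala and Kamath [11], with scenes as latent classes. Only its consequence for geometry is new.

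**Theory of transformers and attention models.** Tarzanagh et al. [12] identified the max-margin bias of attention and showed that gradient descent can select locally optimal tokens. Li et al. [13] introduced token-priority graphs, of which $\to_p$ is an instance. They proved global convergence for the logarithmic loss through convexity. For more general losses they treated the path of regularized global minimizers, and showed that gradient descent need not converge globally. Proposition 4.5 is a simple quantitative relative of their result.

Our vector $h_p$ is the minimum-norm solution of the corresponding margin constraints. Theorem 4.1 places *all* stationary points of the nonconvex squared loss near this direction, with polynomial bounds for hierarchies of any height. Recent landscape results such as [14] concern Gaussian mixtures. Exponential slowdowns from softmax saturation are known for policy gradient [15], in examples whose size grows. Theorem 4.4 uses a fixed number of objects.

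**Layered image models.** Definition 2.1 is a finite version of the 2.1-D sketch [16] and the dead leaves model [17].

## 7 Conclusion

On layered scenes, the FP correlations learned by MAE have a geometric meaning: they count layers of depth. Pairwise coverage makes this the only stationary outcome, while four layers without coverage can stop learning altogether.

Our model has one attention layer, a fixed value matrix and orthonormal features, and each dictionary entry is an object in a fixed pose. The depth it learns is a rank, since occlusion alone does not determine distances. Objects that share features across poses remain open.

## References

[1] K. He, X. Chen, S. Xie, Y. Li, P. Dollár, R. Girshick. Masked autoencoders are scalable vision learners. CVPR 2022.

[2] N. Park, W. Kim, B. Heo, T. Kim, S. Yun. What do self-supervised vision transformers learn? ICLR 2023.

[3] Z. Xie, Z. Geng, J. Hu, Z. Zhang, H. Hu, Y. Cao. Revealing the dark secrets of masked image modeling. CVPR 2023.

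[4] T. Li et al. From local cues to global percepts: Emergent Gestalt organization in self-supervised vision models. arXiv:2506.00718.

[5] M. Tangemann et al. Shape-based figure-ground organization in vision transformers. arXiv:2607.08932.

[6] Y. Huang, Z. Wen, Y. Chi, Y. Liang. A theoretical analysis of self-supervised learning for vision transformers. arXiv:2403.02233.

[7] S. Liu, T. Li, W. Chen, H. Li. Soft rasterizer: A differentiable renderer for image-based 3D reasoning. ICCV 2019.

[8] J. Pan, P. Zhou, S. Yan. Towards understanding why mask-reconstruction pretraining helps in downstream tasks. arXiv:2206.03826.

[9] Q. Zhang, R. Zhou, Y. Wang, Y. Wang. A theoretical framework for masked pretraining (MPT). arXiv:2609.06460.

[10] J. Medina Moreira, L. Bardone, L. Zdeborová. The hidden advantage of mask resampling: A theory of masked autoencoders. arXiv:2610.01578.

[11] P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML 2022.

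[12] D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. NeurIPS 2023.

[13] Y. Li, Y. Huang, M. E. Ildiz, A. S. Rawat, S. Oymak. Mechanics of next token prediction with self-attention. AISTATS 2024.

[14] S. Gabet, E. Boursier, C. Boyer. Softmax attention on Gaussian mixtures: Linear when it can, selective when it must. arXiv:2610.11798.

[15] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. Mathematical Programming, 2023.

[16] M. Nitzberg, D. Mumford. The 2.1-D sketch. ICCV 1990.

[17] A. Lee, D. Mumford, J. Huang. Occlusion models for natural images. IJCV, 2001.

[18] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optimization, 2013.

## Appendix A. Proofs of the Main Theorems for MAE

### A.1 Preliminaries

Fix $p$, drop it from the notation, and write $\theta_i=\Phi_{p\to i}$. We consider only views of positive probability in which $p$ is scored. In these views, $0$ and the target $y$ are present. The total attention on item $i$ is
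$$a_i=\frac{n_ie^{\theta_i}}{\sum_jn_je^{\theta_j}},\qquad 
n_i=\frac{\sum_{q:Z_q=v_i}e^{\chi\Upsilon_{p\to q}}}{\sum_qe^{\chi\Upsilon_{p\to q}}}.$$
The $n_i$ sum to one, and $n_i\ge\alpha/e$ for present items. In Sections A.1–A.4 we rename $\alpha/e$ as $\alpha$, which changes only the constants $c,C$.

If $j$ is present and every present $i\in A$ has $\theta_i\le\theta_j-s$, then
$$a(A)\le e^{-s}a_j/\alpha.\tag{A.1}$$

Let $\ell=\frac12\|F-v_y\|^2$ and $f_i=-\partial\ell/\partial\theta_i$. We also define $f_0$ in this way, although $\theta_0=0$ is fixed. Put
$$\bar f_i=\mathbb E[\mathbf 1\{p\text{ scored}\}f_i],\qquad \psi(s)=\min\{e^{2s},e^{-s}\}.$$

**Lemma A.1 (Forces in one view).**

1. We have $\sum_if_i=0$ and $|f_i|\le2a_i(1-a_y)$. Also $0\le f_y=2a_y\ell\le2(1-a_y)^2$.
2. If $y\neq0$ and $a_y\ge\frac12$, then $f_i\le0$ for all $i\ne y$.
3. Let $y\in A$ and $a(A\setminus\{y\})\le\alpha a_y/16$. If $a_y\le\frac12$, then $f(A)\ge\alpha a_y/8$. If $y\ne0$, then $f(A)\ge0$ whatever the value of $a_y$.
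4. In a simple view for $y\succ i$, if $\theta_y\ge-1$ or $i=0$, then $f_y\ge\alpha^2\psi(\theta_i-\theta_y)/22$.

*Proof.* Put $d_i=v_i-v_y$ and $r=F-v_y=\sum_ja_jd_j$. Differentiation gives
$$f_i=-a_i\langle v_i-F,r\rangle=a_i\big(\|r\|^2-\langle d_i,r\rangle\big).\tag{A.2}$$
Part 1 follows from $\|v_i-F\|\le\sqrt2$ and $\|r\|\le\sqrt2(1-a_y)$.

For part 2, note that $\langle d_i,d_j\rangle\ge1$ for $i,j\ne y$. Hence $\langle d_i,r\rangle\ge1-a_y\ge2(1-a_y)^2\ge\|r\|^2$.

For part 3, we have $\|r\|^2\ge(1-a_y)^2$ when $y\neq0$. When $y=0$, at most $1/\alpha$ objects are present, so $\|r\|^2=\sum_{o\ne0}a_o^2\ge\alpha(1-a_0)^2$. Thus $a_y\le\frac12$ gives
$$f(A)\ge\alpha a_y/4-2a(A\setminus\{y\})\ge\alpha a_y/8.$$
If $a_y>\frac12$ and $y\ne0$, then $f(A)=-f(A^c)\ge0$ by part 2.

For part 4, let $s=\theta_i-\theta_y$ and $x=(1-a_y)/a_y$. Then $\alpha e^s\le x\le e^{\max\{s,1\}}/\alpha$. In a simple view, $\|r\|^2\ge(1-a_y)^2$ holds also for $y=0$. Therefore
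$$f_y\ge\frac{x^2}{(1+x)^3}\ge\frac{\min\{x^2,1/x\}}8\ge\frac{\alpha^2\psi(s)}{8e}.\qquad\square$$

We have $e_p^\top\nabla\mathcal L\,v_o=\lambda\theta_o-\bar f_o$. The gradient hypothesis and Cauchy–Schwarz thus give
$$|\bar f(A)-\lambda\theta(A)|\le\lambda\qquad\text{for all }A\subseteq[M].\tag{A.3}$$
Define
$$\Gamma=\log\frac2{\alpha\lambda},\quad \varphi=\lambda(M^2\Gamma+1),\quad \kappa=\frac{\rho\alpha^2}{22},\quad R=\frac12\log\frac\kappa{2\varphi}.$$
For small $c$, condition (4.1) gives $2\le\Gamma\le3\log(1/\lambda)$ and $\varphi\le\kappa^3\alpha^2/32$. Taking $C$ large, we obtain
$$e^{-R}\le\kappa\alpha/4\le\alpha^2/16,\qquad R\ge\max\{2,\Lambda-b\}.\tag{A.4}$$

**Lemma A.2 (All fluxes are small).** For every set $A$ of items, $|\bar f(A)|\le\varphi$.

*Proof.* Consider consecutive values $u<u+G$ among the $\theta_i$. Since $\theta_0=0$, either $u\ge0$ or $u+G\le0$.

If $u\ge0$, let $A=\{i:\theta_i\ge u+G\}$. In a view with a member of $A$ present, $|f(A)|=|f(A^c)|\le2e^{-G}/\alpha$ by (A.1). In other views $f(A)=0$.

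If $u+G\le0$, let $A=\{i:\theta_i\le u\}$. Comparison with item $0$ gives the same bound.

In both cases $|\theta(A)|\ge G$, so (A.3) yields $\lambda(G-1)\le2e^{-G}/\alpha$. Hence $G\le\Gamma$, and every $|\theta_i|\le M\Gamma$. The claim now follows from (A.3), applied to $A^c$ if $0\in A$. $\square$

### A.2 Isolation

Call an item $s$ *clean* if $\theta_s\le\theta_t-R$ for all $t\succ s$, and *misplaced* otherwise. Call it *active* if it is the target of some view. Every active object satisfies $s\succ0$. Also, $t'\succ t\succ i$ implies $t'\succ i$ whenever $t\ne0$.

**Lemma A.3.** Every item $s$ has the following properties.

- (a) If $s$ is misplaced, then $s\ne0$, and some clean $t\succ s$ has $\theta_s\ge\theta_t+R$.
- (b) If $s$ is clean and $s\succ i$, then $\psi(\theta_i-\theta_s)\le2\varphi/\kappa$. In particular, $|\theta_i-\theta_s|\ge R$.
- (c) If $s$ is misplaced or is an active object, then $\theta_s\ge R$.

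*Proof.* List the items by increasing depth, breaking ties at $\infty$ arbitrarily. In each view, the target comes before every other present item. We use induction along this list. By (c), all active items before $s$ have nonnegative logits.

*Proof of (a).* If $s=0$, each $t\succ0$ is an earlier active object, so $\theta_t\ge R$ and $0$ is clean.

Now let $s$ be misplaced, and choose $t\succ s$ with $\theta_s>\theta_t-R$. If $t$ is clean, (b) for $t$ gives $\theta_s\ge\theta_t+R$. Otherwise $t\neq0$, and (a) for $t$ supplies a clean $t'\succ t$ with $\theta_t\ge\theta_{t'}+R$. Then $t'\succ s$ and $\theta_s>\theta_{t'}$, so (b) for $t'$ gives $\theta_s\ge\theta_{t'}+R$. This proves (a), and also (c) for misplaced $s$.

*Proof of (b).* Let $s$ be clean and active. We first show that $\theta_s\ge-1$. This is clear for $s=0$, so let $s$ be an object.

If $s$ is present but is not the target, the target is an earlier active object and has logit at least $R$. In such a view, $f_s\ge-2e^{\theta_s-R}/\alpha$. Views with target $s$ have $f_s\ge0$. If $\theta_s<-1$, the simple views for $s\succ0$ contribute at least $\kappa e^{\theta_s}$, by Lemma A.1(4). Then
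$$\bar f_s\ge e^{\theta_s}(\kappa-2e^{-R}/\alpha)\ge0,$$
and (A.3) gives $\theta_s\ge-1$, a contradiction.

Next fix $i$ with $s\succ i$. Let $A$ consist of the clean items up to and including $s$ in the list. We bound $f(A)$ according to the target $t$ of the view.

- **$t$ comes after $s$.** No member of $A$ is present, so $f(A)=0$.
- **$t=s$.** Here $f(A)=f_s\ge0$. The simple views for $s\succ i$ contribute at least $\kappa\psi(\theta_i-\theta_s)$ to $\bar f(A)$.
- **$t$ is earlier and clean.** Then $t$ is an object in $A$. Every other present member of $A$ has logit at most $\theta_t-R$. By (A.1), (A.4) and Lemma A.1(3), $f(A)\ge0$.
- **$t$ is earlier and misplaced.** Take a clean $t'\succ t$ as in (a). Every present $j\in A$ satisfies $t'\succ j$, so $\theta_j\le\theta_{t'}-R$. By (A.1),
$$f(A)\ge-\frac{2e^{-R}}\alpha\,e^{-(\theta_t-\theta_{t'})}.\tag{A.5}$$
By (b) for $t'$, the last factor is at most $2\varphi/\kappa$. Hence $f(A)\ge-\varphi$ by (A.4).

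Averaging and using Lemma A.2, we get
$$\varphi\ge\bar f(A)\ge\kappa\psi(\theta_i-\theta_s)-\varphi.$$
Since $\psi(x)\ge e^{-2|x|}$ and $2\varphi/\kappa=e^{-2R}$, this proves (b).

Finally, if $s$ is a clean active object, take $i=0$. Then $|\theta_s|\ge R$ and $\theta_s\ge-1$, which completes (c). $\square$

### A.3 No item is misplaced

Let $\mathcal C$ and $\mathcal U$ be the sets of clean and misplaced items, and suppose $\mathcal U\neq\emptyset$. By Lemma A.3(a), the minimum
$$G=\min\{\theta_i-\theta_t:\ t\in\mathcal C,\ t\succ i,\ \theta_i>\theta_t\}$$
is over a nonempty set. Let $(t^*,i^*)$ attain it. Then $G\ge R$ and $i^*\in\mathcal U$. There are three kinds of views.

- **No misplaced item is present.** Then $f(\mathcal C)=0$.
- **The target $t$ is clean and a misplaced item is present.** By (A.1) and (A.4), $a(\mathcal C\setminus\{t\})\le\alpha a_t/16$. If $t=0$, the misplaced item has logit at least $R$, so $a_0\le\frac12$. Thus Lemma A.1(3) gives $f(\mathcal C)\ge0$ for every such $t$.
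- **The target is misplaced.** The argument for (A.5), applied to $\mathcal C$, gives $f(\mathcal C)\ge-2e^{-R-G}/\alpha$.

The simple views for $t^*\succ i^*$ are of the second kind. In them, $\theta_{i^*}$ is the largest logit, so $\alpha e^{-G}\le a_{t^*}\le\frac12$. Lemma A.1(3) gives the stronger bound $f(\mathcal C)\ge\alpha^2e^{-G}/8$ there. Consequently,
$$-\bar f(\mathcal U)=\bar f(\mathcal C)\ge e^{-G}\big(\kappa-2e^{-R}/\alpha\big)>0.$$
Since $0\notin\mathcal U$, (A.3) gives $\theta(\mathcal U)<1$. But Lemma A.3(c) gives $\theta(\mathcal U)\ge R\ge2$. This contradiction shows that every item is clean, which proves part 1 of Theorem 4.1.

### A.4 The logits count layers

Every view now has $1-a_y\le e^{-R}/\alpha\le\frac12$. Put $R'=\frac12\log(2/(\alpha^2\lambda))$. For large $C$, we have $R'\le\Lambda+b$ and $b\ge1$.

**Inactive objects.** If $0\succ o$, then $\theta_o\le-R$. Otherwise $o$ is present only in views whose target is an object. Lemma A.1(2) and (A.3) then give $\theta_o\le1$.

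For a lower bound, suppose $\theta_o\le-2$, so that $|\bar f_o|\ge\lambda$. In a view with target $y$,
$$|f_o|\le2\alpha^{-2}e^{\theta_o-\theta_y-R}.$$
Hence $\theta_o\ge\theta_y+R-2R'$ for some $y\succ o$. Here $\theta_y\ge0$, and $\theta_y\ge R$ unless $y=0$. It follows that
$$\theta_o\in[-\Lambda-3b,\,-\Lambda+b]\ \text{ if }h(o)=-1,\qquad \theta_o\in[-4b,1]\ \text{ if }h(o)=0.$$

**Active objects.** Summing the margins along a longest chain gives $\theta_o\ge h(o)R$.

Let $H=\max_{i:\,o\succ i}\theta_i$. Since $o$ covers $p$, it is absent whenever the target is $0$. By Lemma A.1(2), it therefore receives positive force only when it is the target. As $\theta_o\ge2$,
$$\lambda\le\bar f_o\le2\alpha^{-2}e^{2(H-\theta_o)}.$$
Thus $\theta_o\le H+R'$, and induction on the height gives $\theta_o\le1+h(o)R'$. This completes the proof of Theorem 4.1. $\square$

### A.5 Proofs of Theorem 4.2 and Corollary 4.3

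The loss at $p$ depends on $Q$ only through $Q^\top e_p$. Perturb this vector in a unit direction, and let $s_q$ be the rate of change of the logit of key $q$. The keys have diameter at most $2$, so $s$ has variance at most $1$ under the attention weights. With expectations taken under those weights,
$$F'=\mathbb E[(Z_q-F)(s_q-\bar s)],\qquad F''=\mathbb E[(Z_q-F)(s_q-\bar s)^2].$$
Both have norm at most $\sqrt2$, so $|\ell'|\le2$ and $|\ell''|\le4$. Since the $e_p$ are orthonormal, $\mathcal L$ is $5$-smooth and the stochastic gradient has variance at most $4P$.

The standard descent argument [18] gives
$$\mathbb E\mathcal L(Q^{(t+1)})\le\mathbb E\mathcal L(Q^{(t)})-\tfrac\eta2\mathbb E\|\nabla\mathcal L(Q^{(t)})\|_F^2+10\eta^2P.$$
As $\mathcal L(Q^{(0)})\le B$, the output satisfies
$$\mathbb E\|\nabla\mathcal L\|_F^2\le\frac{2B}{\eta T}+20\eta P\le\frac{\delta\lambda^2}M.$$
Markov's inequality gives the required gradient bound.

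For $\chi=1$, suppose all $|\Upsilon_{p\to q}|\le\frac12$ at some step. Each key belongs to a group of at least $\alpha P$ keys with equal content, whose weights differ by a factor of at most $e$. Its attention is therefore at most $e/(\alpha P)$. As in (A.2), the force on its logit has magnitude at most $2e/(\alpha P)\le\lambda/2$. After the update,
$$|\Upsilon_{p\to q}|\le(1-\eta\lambda)/2+\eta\lambda/2=\tfrac12.$$
Induction completes the proof of Theorem 4.2.

Part 1 of Corollary 4.3 follows from completeness and the order statement of Theorem 4.1. For part 2, the argument for (A.1) gives $1-a_y\le e\cdot e^{b-\Lambda}/\alpha'$. Now use $\|F-v_y\|\le\sqrt2(1-a_y)$. $\square$

## Appendix B. Proofs for Distributions without Coverage

### B.1 Proof of Theorem 4.4

The logits $\theta=(\theta_1,\dots,\theta_m,\theta_\star)$ at $p$ follow the gradient flow of
$$E=J+\tfrac{3w}4\ell_\star+\tfrac\lambda2\|\theta\|^2,\qquad J=\tfrac{3(1-w)}{4m}\sum_{j=1}^m\ell_j.$$
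Here $\ell_j$ and $\ell_\star$ are the losses in the scenes with targets $j$ and $\star$. Let $A_j$ and $A_\star$ be the attention on the target in those scenes. We take $\beta\le1/(4m)$, $\sigma\le\frac14$ and $w\le\frac13$. Counting patches gives
$$\frac{1-A_j}{A_j}=\frac{\beta e^{\theta_{j-1}}+3}{(1-\beta)e^{\theta_j}},\qquad 
\frac{A_\star}{1-A_\star}=\frac{\sigma e^{\theta_\star}}{(1-\beta-\sigma)e^{\theta_m}+3+\beta}=\Theta\big(\sigma e^{\theta_\star-\theta_m^+}\big).\tag{B.1}$$
Moreover $\dot\theta_\star=\frac{3w}2A_\star\ell_\star-\lambda\theta_\star$. Since $E(0)\le1$,
$$\int_0^\infty\|\dot\theta\|^2dt\le1,\qquad\|\theta(t)\|\le\sqrt t,\qquad\lambda\|\theta\|^2\le2.\tag{B.2}$$
Below, $C_m$ depends only on $m$, while $c,C$ may also depend on $\beta$ and $w$. None depends on $\sigma$ or $\lambda$.

**Step 1: the stack is fitted.** When $\beta=w=\lambda=0$, the equations for $\theta_1,\dots,\theta_m$ decouple:
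$$\dot\theta_j=\tfrac3{4m}A_j(1-A_j)^2,\qquad A_j=\frac{e^{\theta_j}}{e^{\theta_j}+3}.$$
Each $\theta_j$ tends to infinity, so $J(t_0)<1/(32m)$ for some $t_0=t_0(m)$.

On the ball $\|\theta\|\le\sqrt{t_0}$, the true equations differ from these by $C_m(\beta+w+\lambda)$ at most, uniformly in $\sigma$. By Grönwall's inequality, $E(t_0)\le1/(16m)$ for all sufficiently small $\beta,w,\lambda$. Fix such a rational $\beta$ and such a bound $\lambda_0$. Since $E$ decreases, $\ell_j\le\frac18$ and $A_j\ge\frac12$ for all $t\ge t_0$.

**Step 2: the stack keeps rising.** Let $t\ge t_0$ and $u=(1,\dots,m)$. In the scene with target $j$, Lemma A.1 gives
$$\sum_{i=1}^mu_if_i=f_j-(j-1)f_0\ge f_j\ge\ell_j.$$
Hence $J\le\|u\|\,\|\nabla J\|$. By (B.1), $e^{\theta_{j-1}-\theta_j}\le2(1-A_j)/\beta\le C_m\sqrt J/\beta$. Multiplying over $j$ gives
$$e^{-\theta_m}\le C_m\beta^{-m}J^{m/2}.\tag{B.3}$$

Let $T'$ be the first time at which $\theta_\star=1$. Until then, the force on $\theta_m$ in the scene $\{m,\star\}$ has magnitude at most $2(a_0+a_\star)=O(e^{-\theta_m})$. For $m\ge2$, its contribution to the flow is therefore at most $C_mw\beta^{-m}\|\nabla J\|$. Fix $w$ small enough that this is at most $\frac12\|\nabla J\|$.

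On $[t_0,T']$ we obtain two estimates.

- If $\lambda=0$ and $m\ge2$, then $\dot J\le-\frac12\|\nabla J\|^2\le-cJ^2$. Thus $J\le C/(1+t)$, and (B.3) gives $e^{-\theta_m}\le C(1+t)^{-m/2}$.
- If $\lambda\le\lambda_0$ and $m\ge4$, then $\frac12\|\nabla J\|\le\|\dot\theta\|+\lambda\|\theta\|$. By (B.2) and (B.3), $e^{-\theta_m}\le CJ^2\le C(\|\dot\theta\|^2+\lambda)$.

**Step 3: lower bounds.** For $t\le T'$, (B.1) gives $A_\star\le C\sigma e^{-\theta_m^+}$. For small $\sigma$ this implies $T_\star\ge T'$. It also gives
$$\theta_\star(t)\le C\sigma\int_0^te^{-\lambda(t-s)}e^{-\theta_m^+(s)}\,ds.$$
For $m=1$, the integral is at most $t$, so $T'\ge c/\sigma$. For $m=2$ and $\lambda=0$, it is at most $C\log(1+t)$, so $T'\ge e^{c/\sigma}-1$.

In the remaining cases of the theorem, Step 2 and (B.2) bound the integral by a constant. For small $\sigma$, the logit $\theta_\star$ then never reaches $1$, and $T_\star=\infty$.

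**Step 4: upper bounds.** Let $\lambda=0$. Before $T_\star$ we have $\ell_\star\ge\frac18$, so (B.1) gives $\frac d{dt}e^{-\theta_\star}\le-c\sigma e^{-\theta_m^+}$. Hence
$$\int_0^{T_\star}e^{-\theta_m^+}dt\le C/\sigma.\tag{B.4}$$
In a view with two objects $y$ and $o$ and target $y$, formula (A.2) reads
$$f_o=-a_o\big(a_y(1-a_y)+a_o(1-a_o)\big)\le0.$$
Therefore $\dot\theta_j\le2(1-A_j)^2\le Ce^{-2\theta_j}(1+e^{2\theta_{j-1}})$. By induction, $e^{2\theta_j}\le C(1+t)^j$. For $m=2$, (B.4) now gives $\log(1+T_\star)\le C/\sigma$.

For $m=1$, suppose $t<T_\star$ and $\theta_1\ge0$. In the scene $\{1,\star\}$ we have $a_1\ge c$ and $1-a_1\ge a_0\ge ce^{-\theta_1}$. Thus
$$\dot\theta_1\le Ce^{-2\theta_1}-ce^{-\theta_1}.$$
So $\theta_1\le C$ until $T_\star$, and (B.4) gives $T_\star\le C/\sigma$. $\square$

### B.2 Proof of Proposition 4.5

The loss $-\log a_y$ is a difference of two log-sum-exp functions of $Q^\top e_p$. As in Section A.5, its gradient has norm at most $2$. Its second derivative in a unit direction is a difference of two variances in $[0,1]$, so it is $1$-smooth. Its initial value is at most $\log P$.

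Let $g$ be the population gradient for patch $p$ at the output. The descent argument gives
$$\mathbb E\|g\|^2\le\frac{\log P}{\eta T}+2\eta=\frac{2+\log P}{\sqrt T}.$$

The force on $\theta_i$ is now $\mathbf 1\{i=y\}-a_i$. Set $h(0)=0$, so that $h(y)-h(i)\ge1$ whenever $y\succ i$. The force along $h$ is
$$\sum_ia_i\big(h(y)-h(i)\big)\ge1-a_y\ge\ell.$$
Hence $\mathcal L_p\le\|h\|\,\|g\|\le M^{3/2}\|g\|$, and Jensen's inequality finishes the proof. $\square$

## Appendix C. Proof for Contrastive Learning

We prove Proposition 4.6 by the random-representative argument of [11]. Let $S_j$ be the scene of $Z^j$, with $S_0=S$. Let $k$ count the indices with $S_j=S$, let $\bar s$ be the mean of their $s_j$, and put $W=\sum_{j:S_j\ne S}e^{s_j}$.

The similarities from the same scene are exchangeable, so $\mathbb Es_0=\mathbb E\bar s$. Convexity of the exponential and $\bar s\le1/\tau$ give
$$\mathcal L_{\rm cl}(\Psi)\ge\mathbb E\log(k+We^{-\bar s})\ge\mathbb E\log(k+We^{-1/\tau})=:\mathcal B(\Psi).$$
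Equality holds throughout if $\Psi$ depends only on the scene. Conversely, given any $S$, the event $W>0$ has positive probability and is independent of $(Z,Z^0)$. Equality therefore forces $\Psi(Z)=\Psi(Z^0)$ almost surely.

Now draw one masked input $Z_S$ independently for each scene, and put $\bar\Psi(S)=\Psi(Z_S)$. This defines a random encoder, because every input reveals its scene.

Passing to $\bar\Psi$ has the following effect, in law, on $W$. For each scene occurring among the negatives, all its terms are replaced by copies of one uniformly chosen term. This preserves the conditional mean of $W$. By concavity of the logarithm,
$$\mathbb E\,\mathcal L_{\rm cl}(\bar\Psi)=\mathbb E\,\mathcal B(\bar\Psi)\le\mathcal B(\Psi)\le\mathcal L_{\rm cl}(\Psi).$$

A minimizer $\Psi$ exists by compactness, and for it these inequalities are equalities. So every minimizer depends only on the scene. On such encoders, the loss involves the data only through the law of $S$. $\square$
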